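# Mining the most informative set of patterns from *p* values: the optimal bicriteria ratio for independent constraints and almost all significant data

Claude

*Autonomous unpublished manuscript*

**Abstract** Lijffijt, Papapetrou and Puolamäki proposed to summarize data by the $k$ patterns that, imposed as constraints on a null model, make a global *p* value largest. They proved that in the worst case this problem cannot be approximated from *p* values without exhaustive search. We show that if the $n$ candidate constraints are independent under the null model, then only exceptional data sets are this hard. Fix $c>1$ and $\rho>c/(c-1)$. For every test statistic, and all but a $\delta$ fraction of the data sets at every significance level, a randomized backward elimination returns at most $ck$ constraints whose expected $\ln(1/p)$ is at most $\rho$ times that of the best $k$ constraints, plus $O(k\log n+\log(1/\delta))$. It asks for $O(k^2\log n)$ *p* values, each up to a constant factor. Any ratio below $c/(c-1)$ requires a number of *p* values exponential in $k$, even if they are exact. With $O(k)$ constraints and the same kind of additive term, we also obtain constant ratios for segmentation, for clustering, and for constraints of bounded treewidth.

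**Keywords** Pattern mining · Statistical significance testing · Approximation algorithms · Query complexity

## 1 Introduction

A data set that is very unlikely under a null model calls for an explanation. Lijffijt et al. (2014) made this precise. Each candidate pattern is a constraint on the null model, and the most informative $k$ patterns are those under which the data has the largest global *p* value. The analyst is free to choose the null model, the test statistic and the patterns.

Little is known about how to solve the resulting problem. Lijffijt et al. showed that, short of exhaustive search, an algorithm that sees only *p* values has no finite approximation ratio. They also showed that forward greedy selection is optimal when the *p* value factorizes over the constraints, and bounded its ratio by the departure from factorization. As they point out, factorization excludes the interactions that motivate the problem.

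Interactions arise even when the constraints are independent under the null model. Consider $n$ independent uniform variables with $q$ values each, where a constraint fixes one variable. Let the test statistic indicate that two particular variables are equal, and suppose that they are equal in the data. Fixing both gives $p=1$, but every single constraint gives $p=1/q$. Greedy selection of $h$ constraints with random tie-breaking finds the pair with probability $O(h/n)$. In contrast, if we start from all constraints, then releasing either variable is noticed at once.

We turn this observation into an algorithm that works for every test statistic. It starts from all constraints and repeatedly releases a block of them, chosen with probability roughly inversely proportional to the resulting increase of $\ln(1/p)$. On a given data set this objective need be neither monotone nor submodular, and both the algorithm and the optimal solution can exploit accidents of the data. The analysis bounds the total effect of such accidents.

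Our contributions are the following.

- For independent constraints, any test statistic and almost all significant data sets, we approximate the best $k$ constraints by $ck$ constraints. The ratio in $\ln(1/p)$ is arbitrarily close to $c/(c-1)$, with an additive term $O(k\log n)$ (Corollary 1).
- We prove that this ratio is optimal for algorithms that see a subexponential number of *p* values (Theorem 1). With approximate *p* values, an additive term $\Omega(k)$ is also unavoidable (Theorem 2).
- We extend the guarantee, with larger constants, to dependent constraints that satisfy a screening condition (Theorem 3 and Sect. 4). The condition does not involve the test statistic.
- If the data is generated by $k$ of the patterns and the constraints are independent, a pruning step returns only true patterns with high probability, and leaves an expected $\ln(1/p)$ of $O(k^2\log n)$ (Theorem 4).

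As in the non-approximability theorem of Lijffijt et al., we count evaluations of *p* values. The additive terms do not depend on the size of the data or on how significant it is. The guarantees are thus informative for highly significant data, but they do not promise a *p* value above a fixed level such as 0.05.

## 2 Definitions and algorithms

### 2.1 Definitions

Let $\Omega$ be a finite sample space, $\Pr$ a null distribution with full support, and $T:\Omega\to\mathbb R$ a test statistic. The patterns are statistics $f_1,\dots,f_n$ on $\Omega$, and $f_I=(f_i)_{i\in I}$ for $I\subseteq[n]$. Given observed data $x\in\Omega$, constraint $i$ requires $f_i(\omega)=f_i(x)$. For any statistic $g$, define

$$p_x(g)=\Pr\big(T\ge T(x)\mid g=g(x)\big),\qquad L_x(g)=-\ln p_x(g).$$

We write $p_x(I)$ and $L_x(I)$ when $g=f_I$, and put $L^*_k(x)=\min_{|J|\le k}L_x(J)$.

**Problem 1** Given $1\le k\le h<n$, find a set $I$ of at most $h$ constraints such that $L_x(I)$ is small compared with $L^*_k(x)$.

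Lijffijt et al. study the case $h=k$. An algorithm sees the data only through an *oracle*, which is any fixed function $u_x(I)\in\{0,1,2,\dots\}$ with

$$|u_x(I)-L_x(I)|\le 1.$$

Estimates of the *p* values within a factor $\sqrt e$ give an oracle by rounding.

Significant data sets are rare under the null model, so a guarantee that holds with high null probability could miss all of them. We use a stronger notion.

**Definition 1** A set $\mathcal E\subseteq\Omega$ is *$\delta$-exceptional* if $\Pr(\mathcal E\cap\{T\ge t\})\le\delta\Pr(T\ge t)$ for every $t$.

The next definition describes the dependence that we allow.

**Definition 2** A statistic $g$ is *$K$-screened* if it is a function of $f_{[n]}$ and every $I\subseteq[n]$ has a subset $I^\circ$ of size at most $K$ such that $g$ and $f_I$ are independent given $f_{I^\circ}$. The constraints have *screening number* $w$, a positive integer, if $f_J$ is $w|J|$-screened for every $J$.

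Independent constraints have screening number 1, with $I^\circ=I\cap J$. Note that

$$I^\circ\subseteq I'\subseteq I\quad\Longrightarrow\quad g\text{ and }f_I\text{ are independent given }f_{I'}, \tag{1}$$

because the conditional law of $g$ given $f_I$ is then a function of $f_{I'}$.

### 2.2 Algorithms

Throughout, let $0<\varepsilon\le1/2$ and

$$M=h+1,\qquad R=M\ln(en/M),\qquad a=3/\varepsilon .$$

There are at most $e^R$ subsets of $[n]$ of size at most $h$.

**Algorithm 1** HARMONIC$(h,\varepsilon)$

1. Let $I\leftarrow[n]$.
2. While $|I|>h$:
   - Split $I$ into consecutive blocks $B_1,\dots,B_M$ whose sizes differ by at most one, larger blocks first.
   - For each $b$, let $\Delta_b\leftarrow\big(u_x(I\setminus B_b)-u_x(I)\big)^+$.
   - Draw $b$ with probability proportional to $1/(a+\Delta_b)$, and let $I\leftarrow I\setminus B_b$.
3. Return $\hat I=I$.

Each step removes at least $\lfloor |I|/M\rfloor\ge |I|/(2M)$ constraints. The number $\tau$ of steps is therefore at most $1+2M\ln(n/M)$, so

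$$\tau+1\le 2R. \tag{2}$$

The algorithm makes at most $2MR=O(h^2\log n)$ oracle calls, whereas forward greedy selection makes on the order of $hn$.

## 3 Theoretical results

We first establish what cannot be achieved (Sect. 3.1). We then bound the effect of chance on a run of HARMONIC (Sect. 3.2), derive its approximation ratio (Sect. 3.3), and treat data generated by $k$ patterns (Sect. 3.4).

### 3.1 Non-approximability

The proofs in this section share a standard argument. Fix the random bits of the algorithm and run it against fixed *reference answers*. This determines its queries and its output. Suppose that a random instance departs from the reference on any given set with probability at most $\xi$. Then, except with probability $(m+1)\xi$, an algorithm with $m$ queries follows the reference run and its output has the reference value. Averaging yields one instance on which this holds over the random bits.

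**Theorem 1** *Let $c>1$ and $0<\rho<c/(c-1)$. There is $\gamma>0$ such that the following holds for all large $k$ and all $z>0$. For every randomized algorithm that sees at most $e^{\gamma k}$ exact p values and returns at most $ck$ constraints, there is an instance with $O(k)$ independent constraints and $T\in\{0,1\}$ such that, for every $x$ with $T(x)=1$, the output $I$ satisfies*

$$L_x(I)\ge\rho L^*_k(x)+z$$

*with probability at least $1-e^{-\gamma k}$.*

*Proof* Choose $\eta\in(0,1)$ so small that $\beta=1/(c+\eta)-\eta$ is positive and $\rho(1-\beta)<1$. Put

$$r=\lfloor\eta k\rfloor,\qquad n=\lfloor ck\rfloor+r,\qquad s=\lceil(1-\beta)r\rceil .$$

For large $k$ we have $\rho s<r$. Take a prime $q>r2^n$ with $(r-\rho s)\ln q\ge z$. The null model is uniform on $\mathbb F_q^n$, and $f_i$ is coordinate $i$.

For each $k$-set $S$ there is an $r\times n$ matrix $A_S$ in which every set $B$ of columns has rank

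$$r_S(B)=\min\big\{r,\ |B\cap S|+\min(s,|B\setminus S|)\big\}.$$

To obtain it, start from the block diagonal matrix consisting of an identity matrix on the columns in $S$ and a Vandermonde matrix with $s$ rows on the others. Multiply it on the left by a uniformly random $r\times(k+s)$ matrix. Each $B$ has the wrong rank with probability at most $r/q$, so some choice works for all $B$.

Let $T(\omega)=1$ if $A_S\omega=0$, and $T(\omega)=0$ otherwise. Whenever $T(x)=1$,

$$L_x(I)=r_S([n]\setminus I)\ln q,$$

and in particular $L_k^*(x)\le L_x(S)\le s\ln q$.

As the reference, replace $r_S(B)$ by $\min(r,|B|)$. If the two differ, then $|B\setminus S|>s$ and $|B\cap S|<r-s$. Fix an $r$-set $B'$ that contains $B$ or is contained in it. In both cases

$$|B'\cap S|<r-s\le\beta r\le(k/n-\eta)r.$$

For uniformly random $S$ this has probability at most $e^{-2\eta^2r}$, by the tail bound for sampling without replacement (Hoeffding 1963). With $\gamma=\eta^3/2$ and large $k$, the output therefore has its reference value with probability at least $1-e^{-\gamma k}$. The output omits at least $r$ constraints, so this value is $r\ln q\ge\rho s\ln q+z$. □

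An additive term is needed however many constraints the algorithm may return.

**Theorem 2** *For large $k$ and every $n\ge10k$ there are $n$ independent constraints, a statistic $T\in\{0,1\}$ and an oracle with the following property. Let $x\sim\Pr(\cdot\mid T=1)$, and let $I$ be the output of any algorithm with at most $e^{k/50}$ queries. With probability $1-o(1)$ as $k\to\infty$, we have $L_k^*(x)=o(1)$ and $L_x(I)\ge k/50-1$.*

*Proof* Put $\mu=k/2$ and $\sigma=e^{-k/50}$. A sample consists of independent bits $f_1,\dots,f_n$ of mean $\mu/n$ and a further independent bit $y$ of mean $\sigma$, which no constraint fixes. Let $D$ be the event $\sum_if_i\ge1.7\mu$, and let $T$ indicate that $y=1$ or $D$ occurs. By the Chernoff bound, $\Pr(D)\le e^{-0.49\mu/3}\le\sigma^4$. Given $T=1$, we thus have $y=1$ except with probability $\sigma^3$. Given $y=1$, the other bits have their null distribution.

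If $T(x)=1$, then $p_x(I)=\sigma+(1-\sigma)\Pr(D\mid f_I)$. For fixed $I$, Markov's inequality shows that $\Pr(D\mid f_I)\le\sigma^2$ except with null probability $\sigma^2$. In that case the oracle may return the integer nearest to $k/50$, which is our reference answer. Hence the output has $p_x(I)\le2\sigma$ with probability $1-o(1)$.

Let $J$ be the set of ones among the $f_i(x)$. With probability $1-o(1)$ we have $0.9\mu\le|J|\le k$. When the other bits are redrawn, their sum has mean at least $0.9\mu$, and exceeds $0.8\mu$ with probability $1-o(1)$. Thus $p_x(J)=1-o(1)$. □

Finally, we must both restrict the dependence and exclude some data sets.

**Proposition 1** *Let $z>0$, and consider an algorithm for Problem 1 with at most $\frac14(n/h)^k-1$ queries. There is an instance with $T\in\{0,1\}$ on which $L_k^*(x)\le1$, while the output has $L_x(I)\ge z$ with probability at least $3/4$. This can be arranged (a) for every $x$ with $T(x)=1$, using dependent constraints, or (b) for one $x$, using independent constraints.*

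*Proof* Let $q$ be a large prime and $S$ a random $k$-set. A fixed set of size at most $h$ contains $S$ with probability at most $(h/n)^k$.

(a) Let $\omega$ be a uniform polynomial of degree at most $h$ over $\mathbb F_q$, and $f_i(\omega)=\omega(i)$. Any $h+1$ of these linear forms are a basis. For $q>2^n$ we can therefore choose a combination $\ell$ of the forms in $S$ that lies outside the span of $f_I$ whenever $|I|\le h$ and $S\not\subseteq I$, since each such $I$ excludes a proper subspace of combinations. Let $T$ indicate $\ell=0$. If $T(x)=1$, then $p_x(I)=1/q$ for these sets, and $p_x(I)=1$ for all others. The reference value is $1/q$ for $|I|\le h$ and $1$ otherwise.

(b) Let the $f_i$ be independent and uniform on $\mathbb F_q$, and add an independent bit $y$ of mean $\sigma=q^{-1/2}$. Let $T$ indicate that $y=1$ or $\{i:f_i=0\}=S$. Let $x$ have $y=1$ and all $f_i=0$. Then $p_x(S)\ge1-n/q$, while $\sigma\le p_x(I)\le\sigma+\sigma^2$ for every $I\ne S$. The oracle can give the same answer on all $I\ne S$, and we take it as the reference. □

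### 3.2 The cost of clean steps

Releasing a constraint can lower the *p* value by chance. The first lemma bounds this effect for all thresholds at once, which is necessary because the threshold $T(x)$ depends on the data.

**Lemma 1** *Let $\phi$ be a statistic, $\phi'$ a function of $\phi$, and $u,u'\in\mathbb R$. Let $G$ be the set of $x$ for which some $\theta$ satisfies*

$$\Pr\big(T\ge\theta\mid\phi=\phi(x)\big)\ge e^{-u-1}\quad\text{and}\quad\Pr\big(T\ge\theta\mid\phi'=\phi'(x)\big)\le e^{-u'+1}.$$

*Then $G$ is determined by $\phi$, and $\Pr(G\mid\phi')\le e^{-(u'-u-2)^+}$.*

*Proof* The first claim is immediate. Fix a value of $\phi'$. The events $\{T\ge\theta\}$ form a finite chain that includes the empty event. Let $A$ be the largest of them with $\Pr(A\mid\phi')\le e^{-u'+1}$. On $G$ we have $\Pr(A\mid\phi)\ge e^{-u-1}$. The conditional mean of $\Pr(A\mid\phi)$ is $\Pr(A\mid\phi')$, so Markov's inequality gives the bound. □

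Fix a $K$-screened statistic $g$ and a choice of $I^\circ$ for every $I$. A *run* is a sequence $\mathbf I=(I_0,\dots,I_\tau)$, with $I_0=[n]$, obtained by any choices of blocks in Algorithm 1. Call step $t\ge1$ *clean* if $I_{t-1}^\circ\subseteq I_t$, and declare step $0$ clean. Neither the set of runs nor their clean steps depend on $x$.

Define

$$d_0=u_x(I_0),\qquad d_t=u_x(I_t)-u_x(I_{t-1})\quad(t\ge1).$$

Let $\pi(d)=\kappa e^{-|d|/a}$ with $\kappa=\tanh(1/(2a))$, which is a probability distribution on $\mathbb Z$. Put

$$W(x,\mathbf I)=\prod_{t=0}^{\tau}\pi(d_t)\prod_{t\text{ clean}}e^{(d_t-2)^+}.$$

Let $U$ be the distribution of the run when every block is chosen uniformly, and define

$$e_g(x)=\sum_{\mathbf I}U(\mathbf I)\,W(x,\mathbf I).$$

**Lemma 2** *Under the null model, $\mathbb E[e_g\mid g]\le1$.*

*Proof* It suffices to prove the bound for $W(\cdot,\mathbf I)$ with $\mathbf I$ fixed. Let $\phi_t=f_{I_t}$, and let $\phi_{-1}$ be the identity on $\Omega$. Fix integers $u_0,\dots,u_\tau$ and put $u_{-1}=0$. Let $G_t$ be the event of Lemma 1 for $(\phi_{t-1},\phi_t,u_{t-1},u_t)$. If $u_x(I_t)=u_t$ for all $t$, then $x$ belongs to every $G_t$, with $\theta=T(x)$.

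For a clean step $t$, the statistics $g$ and $\phi_{t-1}$ are independent given $\phi_t$. For $t\ge1$ this is (1), and for $t=0$ it holds because $g$ is a function of $f_{[n]}$. Hence

$$\Pr(G_t\mid\phi_t,g)=\Pr(G_t\mid\phi_t)\le e^{-(u_t-u_{t-1}-2)^+}.$$

Every $G_{t'}$ with $t'>t$ is determined by $\phi_t$. Conditioning on $(\phi_t,g)$ for the clean steps in increasing order therefore gives

$$\Pr\big(u_x(I_t)=u_t\text{ for all }t\mid g\big)\le\prod_{t\text{ clean}}e^{-(u_t-u_{t-1}-2)^+}.$$

Multiply by the corresponding value of $W$ and sum over all integer sequences. The result is at most $\sum\prod_t\pi(u_t-u_{t-1})=1$. □

### 3.3 Approximation ratio

The next lemma holds for every data set. It uses the harmonic rule twice. The rule charges every block equally in expectation, so clean steps account for a fixed share of the total cost. It also stays close to the uniform choice unless the costs are large.

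**Lemma 3** *Let $g$ be $K$-screened and $\lambda=1-K/M-\varepsilon>0$. For every $x$,*

$$\lambda\,\mathbb E L_x(\hat I)\le\ln e_g(x)+12R/\varepsilon+1,$$

*where the expectation is over the choices of* HARMONIC.

*Proof* Let $V$ be the distribution of the run of HARMONIC on $x$. With expectations under $V$, put

$$X=\mathbb E\sum_{t=0}^\tau d_t^+,\qquad Y=\mathbb E\sum_{t\text{ clean}}d_t^+ .$$

Consider one iteration, given the past. Let $H$ be the harmonic mean of the numbers $a+\Delta_b$. Block $b$ is chosen with probability

$$v_b=\frac{H}{M(a+\Delta_b)},$$

and the expected cost is $\bar\Delta=\sum_bv_b\Delta_b=H-a$. At most $K$ blocks meet $I^\circ$, so

$$\sum_{b\text{ clean}}v_b\Delta_b=\sum_{b\text{ clean}}\Big(\frac HM-av_b\Big)\ge\Big(1-\frac KM\Big)\bar\Delta-a .$$

Sum over the iterations, include the clean step $0$, and use (2). This gives

$$Y\ge(1-K/M)X-2aR. \tag{3}$$

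In the same iteration, $\sum_bv_b\ln(Mv_b)\le\ln(H/a)\le\bar\Delta/a$. Summing again,

$$\mathbb E\ln\frac{V(\mathbf I)}{U(\mathbf I)}\le\frac Xa. \tag{4}$$

Since $\sum_td_t=u_x(\hat I)\ge0$, we have $\sum_t|d_t|\le2\sum_td_t^+$. Since $a\ge6$, we have $2+\ln(1/\kappa)\le2+\ln(3a)\le a$. The definition of $W$ and (2) now give

$$\mathbb E\ln W\ge Y-2X/a-2aR. \tag{5}$$

Every run has positive probability under $V$, so $e_g(x)=\mathbb E[WU/V]$. By Jensen's inequality and (3)–(5),

$$\ln e_g(x)\ \ge\ \mathbb E\ln W-\mathbb E\ln\frac VU\ \ge\ \Big(1-\frac KM-\frac3a\Big)X-4aR\ =\ \lambda X-\frac{12R}\varepsilon .$$

Finally, $L_x(\hat I)\le u_x(\hat I)+1$ gives $\mathbb EL_x(\hat I)\le X+1$. □

We can now compare the algorithm with a competitor that is chosen after seeing the data.

**Theorem 3** *Let $\mathcal G$ be a list of $N$ statistics, where each $g\in\mathcal G$ is $K_g$-screened. For every test statistic, oracle, $h$, $\varepsilon$ and $\delta\in(0,1)$, there is a $\delta$-exceptional set $\mathcal E$ such that, for all $x\notin\mathcal E$ and all $g\in\mathcal G$ with $K_g<(1-\varepsilon)M$,*

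$$\mathbb EL_x(\hat I)\le\frac{L_x(g)+\ln(N/\delta)+12R/\varepsilon+1}{1-K_g/M-\varepsilon}.$$

*Proof* Let $\mathcal E$ consist of those $x$ with $e_g(x)p_x(g)>N/\delta$ for some $g\in\mathcal G$. Outside $\mathcal E$ we have $\ln e_g(x)\le L_x(g)+\ln(N/\delta)$, and Lemma 3 gives the bound.

Fix $t$, and put $P_g=\Pr(T\ge t\mid g)$. If $T(x)\ge t$, then $p_x(g)\le P_g(x)$. As $P_g$ is a function of $g$, Lemma 2 gives $\mathbb E[e_gP_g]\le\Pr(T\ge t)$ under the null model. By Markov's inequality,

$$\Pr(\mathcal E\cap\{T\ge t\})\le\sum_{g\in\mathcal G}\Pr(e_gP_g>N/\delta)\le\delta\Pr(T\ge t).\qquad\square$$

**Corollary 1** *Suppose that the constraints have screening number $w$. For all $x$ outside a $\delta$-exceptional set, and simultaneously for all $k$ with $wk<(1-\varepsilon)M$,*

$$\mathbb EL_x(\hat I)\le\frac{L_k^*(x)+13R/\varepsilon+\ln(1/\delta)}{1-wk/M-\varepsilon}.$$

*Proof* Let $\mathcal G$ consist of all $f_J$ with $|J|\le h$. Then $\ln N\le R$, and $R+1\le R/\varepsilon$. □

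For independent constraints and $h=\lfloor ck\rfloor$, the ratio is at most $1/(1-1/c-\varepsilon)$. Together with Theorem 1, this shows that $c/(c-1)$ is exactly the infimum of the ratios attainable with polynomially many queries and an additive term that depends only on $k$, $n$ and $\delta$.

The corollary also covers the original budget $h=k$. For independent constraints, $\varepsilon=1/(2M)$ gives

$$\mathbb EL_x(\hat I)\le2(k+1)L_k^*(x)+O\big(k^3\log n+k\log(1/\delta)\big).$$

Bounds in expectation can be converted into bounds with high probability. By Markov's inequality, a run is within a factor $1+\eta$ of the bound with probability at least $\eta/(1+\eta)$. Repeating the algorithm and keeping the output with the smallest $u_x$ loses at most a further 2 in $L_x$.

### 3.4 Data generated by *k* patterns

We say that a distribution $Q$ is *generated by* $S\subseteq[n]$ if $Q(x)/\Pr(x)$ is a function of $f_S(x)$. The patterns in $S$ may then have any joint distribution, and given their values the data follows the null model.

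Define

$$\Lambda(u)=R+\ln(h/\delta)+2+2\ln(u+2).$$

To *prune* a set $I$, repeatedly remove any $i$ with $u_x(I\setminus\{i\})-u_x(I)\le\Lambda(u_x(I))$, until there is none. For $|I|\le h$ this takes $O(h^2)$ queries.

**Theorem 4** *Let the constraints have screening number $w$, and let $x\sim Q$, where $Q$ is generated by a set $S$ with $|S|\le k$. Run* HARMONIC *with $h=2wk<n$ and $\varepsilon=1/4$. For every test statistic the following hold, with probabilities and expectations over both the data and the algorithm.*

*(a) $\mathbb EL_x(\hat I)\le196R$.*

*(b) Suppose that the constraints are independent and $w=1$. Then the pruned set $\tilde I$ is contained in $S$ with probability at least $1-\delta$, and $\mathbb EL_x(\tilde I)=O(k^2\log n+k\log(1/\delta))$.*

*Proof* (a) Let $g=f_S$. By Lemma 2, $\mathbb E_Qe_g\le1$, so $\mathbb E_Q\ln e_g\le0$. Average Lemma 3 over $Q$, with $\lambda>1/4$.

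(b) Fix a set $I$ of size at most $h$, an element $i\in I\setminus S$, and an integer $u\ge0$. The event

$$u_x(I)=u\quad\text{and}\quad u_x(I\setminus\{i\})>u+\Lambda(u)$$

is contained in the event $G$ of Lemma 1 for $(f_I,f_{I\setminus\{i\}},u,u+\Lambda(u))$. As $i\notin S$, independence gives $\Pr(G\mid f_{I\setminus\{i\}},f_S)=\Pr(G\mid f_{I\setminus\{i\}})$. Hence

$$Q(G)\le e^{2-\Lambda(u)}=\frac{\delta}{h\,e^R(u+2)^2}.$$

The sum over $I$, $i$ and $u$ is at most $\delta$. Outside these events, pruning cannot stop while an element outside $S$ remains.

Let $u_{\max}$ be the largest value of $u_x$ on the sets visited during pruning. There are at most $h$ removals, so $u_{\max}\le u_x(\hat I)+h\Lambda(u_{\max})$. The inequality $2h\ln(u+2)\le(u+2)/2+2h\ln(4h)$ then gives

$$u_{\max}\le2u_x(\hat I)+O\big(hR+h\ln(1/\delta)\big).$$

Taking expectations and using (a) completes the proof. □

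Part (b) controls the probability of reporting any false pattern, and also bounds the significance left unexplained. It assumes no minimum effect size.

## 4 Application examples

To apply Theorem 3 it suffices to check screening. The approximation bounds below hold for $x$ outside a $\delta$-exceptional set, provided that $h<n$. We take $\varepsilon=1/4$ where a ratio of 4 is stated.

### 4.1 Binary matrices and itemsets

The row sums of a uniformly random binary matrix are independent. Lijffijt et al. (2014, Sect. 3.3.2) analyze these constraints for one test statistic, in the limit of many rows. Corollary 1 applies to every test statistic and every matrix size.

For itemsets, let the null model permute the columns independently, and let $f_i$ be column $i$. The frequencies of $k$ itemsets of length at most $\ell$ depend on at most $k\ell$ columns, so they form a $k\ell$-screened statistic. Given $m\ge2$ candidate itemsets, Theorem 3 yields $2k\ell$ columns with

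$$\mathbb EL_x(\hat I)\le4L^*+O\big(k\ell\log n+k\log m+\log(1/\delta)\big),$$

where $L^*$ is the optimum over $k$ itemsets. The output is a set of items, not a list of itemsets. The null model that also fixes the row sums is not covered.

### 4.2 Time series segmentation

Let $\Omega$ consist of the orderings of $n+1$ labeled observations, with the uniform distribution. Let $f_i$ be the set of observations in the first $i$ positions. Fixing $f_I$ allows exactly the permutations within the segments cut by the splitpoints $I$.

**Lemma 4** *Splitpoint constraints have screening number 2.*

*Proof* Given $J$ and $I$, let $I^\circ$ contain, for each $j\in J$, the largest element of $I$ that is at most $j$ and the smallest that is at least $j$, when they exist. Given $f_{I^\circ}$, the segments cut by $I^\circ$ are ordered independently. Each $j\in J\setminus I^\circ$ is interior to a segment that has no point of $I$ in its interior. Thus, given $f_{I^\circ}$, the statistics $f_J$ and $f_I$ depend on disjoint sets of segments. □

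For every test statistic, $4k$ splitpoints therefore achieve $4L^*_k(x)+O(k\log n+\log(1/\delta))$. If the series is exchangeable within each of $k+1$ segments, then Theorem 4(a) applies conditionally on the observed values, with ties labeled at random.

### 4.3 Clustering

In the clustering model of Lijffijt et al., each of $n$ rows is permuted independently, and a constraint forces two rows to be permuted together. Assume that $T$ is unchanged by a common permutation of all rows' entries, as their statistic is.

Let $f_i$ be the permutation applied to row $i$. These statistics are independent. By the invariance of $T$, fixing $f_I$ gives the same *p* value as imposing $|I|-1$ pair constraints that connect $I$. Conversely, any set of at most $k$ pair constraints is a $2k$-screened statistic, and there are at most $n^{2k}$ such sets. Theorem 3 with $h=4k$ thus gives fewer than $4k$ pair constraints, with ratio 4 against the best $k$ and additive term $O(k\log n+\log(1/\delta))$.

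### 4.4 Constraints of bounded treewidth

Suppose that under the null model $f_1,\dots,f_n$ satisfy the global Markov property on a graph. Suppose also that we are given a rooted tree decomposition of this graph with bags of size at most $v$.

**Corollary 2** *With $O(k^2\log n)$ queries one can find a set $I$ of at most $16kv$ constraints such that $\mathbb EL_x(I)\le4L^*_k(x)+O(k\log n+\log(1/\delta))$, provided that $8k<n$ and $x$ lies outside a $\delta$-exceptional set.*

*Proof* Assign each constraint to a node whose bag contains it. Let $N(I)$ consist of the nodes assigned to $I$ and their pairwise lowest common ancestors. This set is closed under taking lowest common ancestors, and has at most $2|I|$ nodes. Let $\bar I$ be the union of their bags, and put $F_I=f_{\bar I}$.

Apart from screening, the proof of Theorem 3 uses only that $f_{I'}$ is a function of $f_I$ when $I'\subseteq I$. It therefore applies to the family $F_I$. We show that $f_J$ is $4|J|$-screened for this family.

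Delete $N(I)$ from the tree. Each remaining component has at most one neighbor above it. It also has at most one below it, since two would have their lowest common ancestor inside the component. For each $j\in J$, select its node if that node belongs to $N(I)$, and otherwise select the neighbors of its component.

The union $Z$ of the selected bags meets every path in the graph from $J$ to $\bar I$, because the bags that meet a path form a connected subtree. Hence $f_J$ and $F_I$ are independent given $f_Z$. Each selected node is the lowest common ancestor of the nodes of at most two elements of $I$. These elements form a set $I^\circ$ of size at most $4|J|$ with $Z\subseteq\overline{I^\circ}\subseteq\bar I$, which proves screening.

Now apply Theorem 3 with $h=8k$ to the statistics $f_J$ with $|J|\le k$, and return the union of the bags in $N(\hat I)$. □

### 4.5 Computing the *p* values

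HARMONIC runs in polynomial time whenever the oracle does. For example, if $T$ is a sum of polynomially bounded integer scores of independent $f_i$ with explicit distributions, then exact *p* values follow by convolution. In general, estimating a very small *p* value within a constant factor is a separate problem. Plain Monte Carlo sampling is too slow for it, and a normal approximation need not be accurate enough.

## 5 Related work

Constrained randomization for assessing data mining results was developed by Gionis et al. (2007) and Hanhijärvi et al. (2009). The optimization problem, its oracle model, and the segmentation and clustering models are due to Lijffijt et al. (2014). We know of no earlier bounded approximation guarantee for their problem that holds for every test statistic.

When $T$ indicates the class predicted by a classifier and the constraints fix features, $p_x(I)$ is the precision of an anchor (Ribeiro et al. 2018). Finding small precise anchors is hard to approximate in the worst case (Wäldchen et al. 2021). Efficient algorithms are known for linear models under the uniform distribution (Subercaseaux et al. 2025).

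The closest positive result is that of Blanc et al. (2021), who also gave a parity example against greedy selection like the one in Sect. 1. For all but a $\delta$ fraction of uniform Boolean inputs, they find anchors of high precision whose size is polynomial in the average certificate complexity and $1/\delta$. Their precision guarantee is stronger than ours. However, their benchmark is not the optimum for the given input, and covering a rare class requires $\delta$ below the probability of that class.

Bassan et al. (2026) show that precision averaged over inputs is supermodular for independent features, and that this fails for a single input. Koriche and Bounia (2026) give a fixed-parameter algorithm for the averaged problem. Budhathoki et al. (2022) use logarithms of conditional tail probabilities to attribute an outlier to independent noise terms.

Several of our tools are borrowed. For minimizing a submodular function under a cardinality bound, the trade-off between $c$ and $c/(c-1)$ follows from Hayrapetyan et al. (2005), as Svitkina and Fleischer (2011) note. Corollary 1 attains this trade-off without submodularity. The proof of Theorem 1 adapts the hidden-set method of Svitkina and Fleischer, and realizes the set functions as *p* values. Choosing with probability inverse to cost is the harmonic rule of Raghavan and Snir (1994), and the factor $M/(M-K)$ parallels the paging bound of Sleator and Tarjan (1985). Charging adaptivity to relative entropy follows Russo and Zou (2016). The statistic $e_g$ is an e-value in the sense of Vovk and Wang (2021). Closure under lowest common ancestors is standard in parameterized algorithms.

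## 6 Conclusions

For independent constraints and almost all significant data, the most informative set of patterns can be approximated from few *p* values, whatever the test statistic. With $ck$ patterns the optimal ratio in $\ln(1/p)$ is $c/(c-1)$. Constant ratios persist for dependent constraints that can be screened.

Three questions remain open. The additive term lies between $\Omega(k)$ and $O(k\log n)$. For exactly $k$ independent constraints our ratio is $O(k)$, and we have not determined the best possible one. Finally, we have no guarantee for itemset constraints under swap randomization with both margins fixed.

## References

Bassan S, Huang X, Katz G (2026) Unifying formal explanations: a complexity-theoretic perspective. In: ICLR. arXiv:2602.18160

Blanc G, Lange J, Tan L-Y (2021) Provably efficient, succinct, and precise explanations. In: NeurIPS. arXiv:2111.01576

Budhathoki K, Minorics L, Blöbaum P, Janzing D (2022) Causal structure-based root cause analysis of outliers. In: ICML

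Gionis A, Mannila H, Mielikäinen T, Tsaparas P (2007) Assessing data mining results via swap randomization. ACM Trans Knowl Discov Data 1(3):14

Hanhijärvi S, Ojala M, Vuokko N, Puolamäki K, Tatti N, Mannila H (2009) Tell me something I don't know: randomization strategies for iterative data mining. In: KDD, pp 379–388

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. In: ESA, pp 191–202

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Koriche F, Bounia L (2026) Learning global probabilistic explanations. In: NeurIPS. arXiv:2611.29493

Lijffijt J, Papapetrou P, Puolamäki K (2014) A statistical significance testing approach to mining the most informative set of patterns. Data Min Knowl Discov 28:238–263

Raghavan P, Snir M (1994) Memory versus randomization in on-line algorithms. IBM J Res Dev 38(6):683–707

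Ribeiro MT, Singh S, Guestrin C (2018) Anchors: high-precision model-agnostic explanations. In: AAAI

Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. In: AISTATS

Sleator DD, Tarjan RE (1985) Amortized efficiency of list update and paging rules. Commun ACM 28(2):202–208

Subercaseaux B, Arenas M, Meel KS (2025) Probabilistic explanations for linear models. In: AAAI. arXiv:2501.00154

Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM J Comput 40(6):1715–1737

Vovk V, Wang R (2021) E-values: calibration, combination and applications. Ann Stat 49(3):1736–1754

Wäldchen S, Macdonald J, Hauch S, Kutyniok G (2021) The computational complexity of understanding binary classifier decisions. J Artif Intell Res 70:351–387
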